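# On the efficiency of residual error estimators in the norm of the objective

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Lagrange finite elements for the Neumann problem for $-\Delta+1$ on planar bisection meshes. The error is measured in the norm $L^2(\mu)$ of a tracking-type objective. A residual estimator is an arbitrary function of the mesh and the usual local indicators. We require reliability for all square integrable data, and efficiency for piecewise polynomial data of every fixed degree.

For linear elements on a rectangle, a reliable and efficient residual estimator exists if and only if $\mu$ has a density in the Muckenhoupt class $A_2$. For boundary observation on a convex polygon, we determine the smallest reliable residual estimator, up to constants, and a mesh-independent norm in which it is efficient.

We then settle an open efficiency problem of Schneider and Wachsmuth for optimal control with boundary observation. For constant control bounds and under a local non-degeneracy condition, every reliable residual estimator exceeds the total error by a power of the number of cells on suitable meshes. For linear and quadratic elements and a nonzero adjoint state, a grading of proportional cost restores efficiency, with a data-dependent constant.

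## 1 Introduction

Let $\Omega\subset\mathbb R^2$ be a convex polygon with boundary $\Gamma$. Our starting point is the problem

$$
\begin{aligned}
\text{Minimize}\quad&\tfrac12\|y-y_d\|_{L^2(\Gamma)}^2+\tfrac\alpha2\|u\|_{L^2(\Omega)}^2\\
\text{such that}\quad&-\Delta y+y=u\ \text{ in }\Omega,\qquad \partial_ny=0\ \text{ on }\Gamma,\\
\text{and}\quad&u_a\le u\le u_b,
\end{aligned}\tag{1.1}
$$

with $y_d\in L^2(\Gamma)$, $\alpha>0$ and constants $u_a<u_b$. Let $\bar y,\bar u,\bar p$ be the optimal state, control and adjoint state. Schneider and Wachsmuth [2015] measure the discretization error by

$$
\operatorname{err}^2=\|\bar y-y_h\|_{L^2(\Gamma)}^2+\alpha\|\bar u-u_h\|_{L^2(\Omega)}^2+\alpha^{-1}\|\bar p-p_h\|_{L^2(\Omega)}^2 .\tag{1.2}
$$

Their abstract theory reduces the estimation of such errors to that of the PDE errors in the norms of the objective. For (1.1), they construct a reliable estimator for the state error in $L^2(\Gamma)$. They leave open whether it is efficient, and whether the resulting estimator for (1.2) is.

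Behind this lies a general question. For which objectives can the error be recovered from the sizes of the local residuals, and what is the best estimator when it cannot? With the notions of Definition 2.1, we prove the following.

* For linear elements on a rectangle, $L^2(\mu)$ admits a reliable and efficient residual estimator exactly if $\mu$ has an $A_2$ density (Theorem 3.1).
* For every polygon and polynomial degree, consider observation on a polygonal subdomain, on a part of the boundary, or on both. Such an estimator exists only for purely distributed observation on the whole of a convex domain (Theorem 3.2).
* For boundary observation on a convex polygon, there is an explicit smallest reliable residual estimator. It measures a stronger, mesh-independent norm (Theorem 4.1).
* Fix any data in (1.1) satisfying the local Assumption 4.4. Then no reliable residual estimator for the state is bounded by (1.2) on all bisection meshes, even with a data-dependent constant (Theorem 4.5). Both questions of Schneider and Wachsmuth therefore have a negative answer.
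* For degrees one and two and $\bar p\ne0$, their estimator is efficient on meshes with a suitable grading towards $\Gamma$, with a data-dependent constant (Theorem 4.6).

Reliable and efficient estimators based on energy norms are given in Kohls et al. [2014] and Gaspoz et al. [2025]. For $L^2(\Omega)$ on convex domains, see Verfürth [1998], Demlow and Stevenson [2011] and Gong et al. [2016]. Remark 2.3 of the last paper notes that efficiency is missing on non-convex domains, for which weighted upper bounds appear in Liao and Nochetto [2003] and Wihler [2007]. Muckenhoupt weights have served as a sufficient hypothesis, e.g., in Agnelli et al. [2014]. The closest impossibility result known to us is Li [2026], which concerns robustness for interface problems and a different class of estimators.

It is well known that cancellation can spoil dual-weighted bounds, see Becker and Rannacher [2001]. Here the cancellation has to occur for all dual solutions at once, for fixed data, and without being masked by the errors in the control and the adjoint state. To produce it, we use translation invariant meshes and local energy estimates, following ideas of Nitsche and Schatz [1974]. For meshes concentrated at the boundary, see Khoromskij and Melenk [2003] and Pfefferer and Winkler [2019].

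Section 2 contains two bounds for general residual estimators. We use them in Section 3 to classify observations and in Section 4 to study (1.1). Section 5 discusses the scope of the results.

## 2 Residual estimators for a general observation

In Sections 2 and 3, $\Omega$ is a bounded, connected Lipschitz polygon and $\mu\neq0$ is a finite, nonnegative Borel measure on $\bar\Omega$. The symbols $\lesssim$ and $\approx$ hide constants which do not depend on the mesh.

### 2.1 Preliminaries: meshes and indicators

Let $\mathbb T$ be the set of conforming meshes obtained by newest vertex bisection from an admissibly labelled mesh $\mathcal U_0$, see Binev et al. [2004] and Stevenson [2008]. We write $\mathcal U_j$ for the uniform mesh of generation $2j$.

Bisecting a cell requires bisecting its parent and the cell of the same generation which shares its refinement edge. These rules generate the conforming closure. In particular, bisecting $K$ forces only bisections of cells $K'$ of at most the same generation with $\operatorname{dist}(K,K')\lesssim\operatorname{diam}K'$.

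A cell $K$ has diameter $h_K$, centroid $x_K$, interior $K^\circ$ and patch of neighbouring cells $\tilde K$. We denote by $P^k$ the polynomials of degree at most $k\ge1$, by $\mathcal P^k$ the continuous Lagrange space and by $\mathcal I$ the nodal interpolation. Let

$$a(v,v')=\langle Av,v'\rangle=\int_\Omega\nabla v\cdot\nabla v'+vv'\,\mathrm dx ,$$

and let $G$ be the $a$-orthogonal projection of $H^1(\Omega)$ onto $\mathcal P^k$.

For $f\in L^2(\Omega)$ we set $w=A^{-1}f$, $w_h=Gw$ and $e=w-w_h$. The indicators $\eta=(\eta_K)_{K\in\mathcal T}$ are

$$
\eta_K^2=h_K^2\|f+\Delta w_h-w_h\|_{L^2(K)}^2+h_K\big\|[\![\nabla w_h]\!]_n\big\|_{L^2(\partial K)}^2 ,
$$

where the jump means $\partial_nw_h$ on $\Gamma$. Integration by parts gives

$$
|a(e,\varphi)|\lesssim\sum_K\eta_K\|\varphi-v_h\|_{L^\infty(K)}\qquad\text{for }\varphi\in H^1(\Omega)\cap C(\bar\Omega),\ v_h\in\mathcal P^k.\tag{2.1}
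$$

If $f$ is piecewise polynomial of a fixed degree, there are smooth functions $\psi_K$, supported in $\tilde K$, with

$$
a(e,\psi_K)\ge\eta_K,\qquad \partial_n\psi_K=0\text{ on }\Gamma,\qquad |D^n\psi_K|\lesssim h_K^{-n}\quad(0\le n\le k+1).\tag{2.2}
$$

This is the usual bubble argument, cf. Verfürth [1998]. Such test functions separate the finite-dimensional space of local residuals, and only finitely many patches occur up to similarity. Since $a(e,\psi_K)=\int e\,(\psi_K-\Delta\psi_K)$, we obtain

$$
\eta_K\lesssim\|e\|_{H^1(\tilde K)},\qquad \eta_K\lesssim h_K^{-2}\|e\|_{L^1(\tilde K)}.\tag{2.3}
$$

For lower bounds we use

$$\zeta_K(\varphi)=h_K^{-1}\min_{q\in P^k}\|\varphi-q\|_{L^2(K)} .$$

Suppose that $\varphi$ is smooth and $|\partial_v^{k+1}\varphi|\ge M$ on a disc in $K$ of radius $\approx h_K$, for some unit vector $v$. Testing $\varphi-q$ with $\partial_v^{k+1}b$, for a nonnegative bump $b$ on this disc, shows

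$$\zeta_K(\varphi)\gtrsim M h_K^{k+1}.\tag{2.4}$$

We apply this to the fundamental solution $\Theta(x)=\frac1{2\pi}\int_0^\infty \exp(-|x|\cosh t)\,\mathrm dt$ of $-\Delta+1$. On bounded sets and for $n\geq1$, we have $|D^n\Theta(x)|\lesssim|x|^{-n}$, and the $n$-th radial derivative has modulus $\approx|x|^{-n}$. Taking the radial direction at $x_K$ in (2.4), we find

$$
\zeta_K\big(\Theta(\cdot-x^*)\big)\gtrsim(h_K/\ell)^{k+1}\qquad\text{if }h_K\lesssim\ell\approx\operatorname{dist}(x^*,K)\lesssim1.\tag{2.5}
$$

### 2.2 Two bounds for residual estimators

The operator $A^{-1}$ is bounded from $L^2(\Omega)$ to $C(\bar\Omega)$. Hence it defines a bounded control-to-observation operator $\mathcal S:L^2(\Omega)\to L^2(\mu)$.

**Definition 2.1.** A *residual estimator* is any family of functions $\Phi=\Phi_{\mathcal T}:[0,\infty)^{\mathcal T}\to[0,\infty)$, $\mathcal T\in\mathbb T$.

It is *reliable* if $\|e\|_{L^2(\mu)}\le c\,\Phi(\eta)$ for all $\mathcal T$ and all $f\in L^2(\Omega)$.

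It is *efficient* if, for each $m$, we have $\Phi(\eta)\le c_m\|e\|_{L^2(\mu)}$ for all $\mathcal T$ and all $f$ which are polynomials of degree at most $m$ on each cell.

The function $\Phi$ may depend on $\mu$ and on the entire mesh, and it need not be a sum over cells. Our necessary conditions use efficiency only for $m=k+7$.

**Lemma 2.2.** Let $\Phi$ be reliable. Partition $\mathcal T$ into sets $\mathcal T(Q)$, indexed by $Q$, and let $g_Q\in L^2(\mu)$ have norm one. Then

$$
\sum_Q\Big(\sum_{K\in\mathcal T(Q)}t_K\,\zeta_K(\mathcal S^\star g_Q)\Big)^2\le c^2\,\Phi(t)^2\qquad\text{for all }t\in[0,\infty)^{\mathcal T}.
$$

*Proof.* For $K\in\mathcal T(Q)$, choose $f_K\in L^2(K)$ orthogonal to $P^k$ with

$$\|f_K\|_{L^2(K)}=t_K/h_K,\qquad (f_K,\mathcal S^\star g_Q)=t_K\zeta_K(\mathcal S^\star g_Q).$$

Let $f_Q=\sum_{K\in\mathcal T(Q)}f_K$. For any choice of signs, $f=\sum_Q\pm f_Q$ gives $w_h=0$ and $\eta=t$. Thus $\|\mathcal Sf\|\le c\,\Phi(t)$. Averaging the square over the signs yields $\sum_Q\|\mathcal Sf_Q\|^2\le c^2\Phi(t)^2$. Finally, $\|\mathcal Sf_Q\|\ge(f_Q,\mathcal S^\star g_Q)$. ∎

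**Lemma 2.3.** Suppose that a reliable and efficient residual estimator exists. Then $\mu(K^\circ)>0$ for all cells, and

$$
\sum_{K\in\mathcal T}\frac{\zeta_K(\mathcal S^\star g)^2}{\mu(K^\circ)}\lesssim\|g\|_{L^2(\mu)}^2\qquad\text{for all }\mathcal T\in\mathbb T,\ g\in L^2(\mu).\tag{2.6}
$$

*Proof.* Let $b_K$ be the cubic bubble. Choose $0\neq q_K\in P^{k+1}$ orthogonal to $P^k$ with respect to the weight $b_K^2$. Then $e_K=b_K^2q_K\in H_0^2(K)$ satisfies

$$a(e_K,v_h)=\int_Ke_K(v_h-\Delta v_h)\,\mathrm dx=0\qquad\text{for all }v_h\in\mathcal P^k.$$

Scale $e_K$ such that $h_K\|e_K-\Delta e_K\|_{L^2(K)}=t_K$. Since $\|D^2e_K\|=\|\Delta e_K\|\le\|e_K-\Delta e_K\|$ in $L^2(K)$, we have $\|e_K\|_{L^\infty}\lesssim t_K$.

The datum $f=\sum_K(e_K-\Delta e_K)$ gives $w_h=0$, $e=\sum_Ke_K$ and $\eta=t$. Lemma 2.2 and efficiency imply

$$
\sum_Kt_K\zeta_K(\mathcal S^\star g)\lesssim\Phi(t)\|g\|_{L^2(\mu)}\lesssim\Big(\sum_K\mu(K^\circ)t_K^2\Big)^{1/2}\|g\|_{L^2(\mu)}.
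$$

This gives (2.6) by duality, provided that $\mu(K^\circ)>0$.

Suppose that $\mu(K^\circ)=0$. The last estimate shows that $\varphi=\mathcal S^\star1$ is a polynomial on $K$. It solves $\Delta\varphi=\varphi$ there, so it vanishes on $K$. But $\varphi$ is a nonnegative supersolution in $\Omega$ with $\int\varphi=\mu(\bar\Omega)>0$. This contradicts the strong minimum principle. ∎

## 3 Observations which admit an efficient estimator

In this section, a disc of radius $s$ is a disc centred in $\bar\Omega$ and intersected with $\bar\Omega$. A weight $\nu$ belongs to $A_2$ if $\int_B\nu\int_B\nu^{-1}\lesssim s^4$ for all such discs $B$.

**Theorem 3.1.** Let $\Omega$ be a rectangle. The following are equivalent.

1. For $k=1$, there is a reliable and efficient residual estimator for $L^2(\mu)$.
2. We have $\mu=\nu\,\mathrm dx$ with $\nu\in A_2$.
3. For every $k\ge1$, the estimator $\big(\sum_K\mu(K)\eta_K^2\big)^{1/2}$ is reliable and efficient.

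*Proof.* We take the sides parallel to the axes. The Green function is $\mathcal G(x,\xi)=\sum_{\xi'}\Theta(x-\xi')$, where $\xi'$ runs through $\xi$ and its iterated mirror images, counted with multiplicity.

*1 ⇒ 2.* We adapt the classical necessity argument for singular integrals, see Stein [1993, Chapter V]. Let $x,\xi\in\bar\Omega$ with $x-\xi=(0,\pm t)$ and $t$ small. Near zero,

$$2\pi\,\partial_2^2\Theta(z)=\frac{z_2^2-z_1^2}{|z|^4}+O\big(|\log|z||\big).$$

The fraction equals $t^{-2}$ for $z=x-\xi$, and it is always at least $-1/(8z_2^2)$. Every image satisfies $|x_2-\xi_2'|\ge t$. At most three further images are close to $x$, and the others contribute $O(1)$. Hence $\partial_{x_2}^2\mathcal G(x,\xi)\gtrsim t^{-2}$.

The third derivatives of $\mathcal G$ are $O(t^{-3})$. The lower bound therefore persists on $B\times B'$ and on $B'\times B$, where $B,B'$ are the discs around $x,\xi$ of radius $s=\theta t$ and $\theta>0$ is a small constant.

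Take $g=1_{B'}$, and note that $\mu(B')>0$ by Lemma 2.3. By (2.4), we have $\zeta_K(\mathcal S^\star g)\gtrsim h_K^2s^{-2}\mu(B')$ for $K\subset B$. Thus (2.6) gives

$$\mu(B')\sum_{K\in\mathcal U_j,\ K\subset B}\frac{|K|^2}{\mu(K^\circ)}\lesssim s^4 .$$

Let $\nu$ be the density of the absolutely continuous part of $\mu$. As $j\to\infty$, Lebesgue differentiation and Fatou's lemma give

$$\mu(B')\int_B\nu^{-1}\lesssim s^4,\qquad\text{and likewise}\qquad\mu(B)\int_{B'}\nu^{-1}\lesssim s^4.$$

We multiply these inequalities and use $\mu(B')\int_{B'}\nu^{-1}\ge|B'|^2$. This yields $\mu(B)\int_B\nu^{-1}\lesssim s^4$ for every small disc $B$. In particular $\mu(B)\lesssim\int_B\nu$, so $\mu$ has no singular part by the Besicovitch covering theorem. The $A_2$ condition for large discs follows from $\nu,\nu^{-1}\in L^1(\Omega)$.

*2 ⇒ 3.* The even periodic extension of $\nu^{-1}$ is an $A_2$ weight on $\mathbb R^2$. Calderón–Zygmund operators are bounded on $L^2$ with such a weight, see Coifman and Fefferman [1974]. We apply this to the kernel $D^2\Theta$ on $\Omega$ and its neighbouring copies, and use its exponential decay on the other copies. For $\varphi=A^{-1}(e\nu)$, we get

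$$\int_\Omega|D^2\varphi|^2\nu^{-1}\,\mathrm dx\lesssim\int_\Omega e^2\nu\,\mathrm dx=a(e,\varphi).$$

Here $e\nu\in H^1(\Omega)'$, since an $A_2$ weight lies in $L^q$ for some $q>1$. In two dimensions,

$$\|\varphi-\mathcal I\varphi\|_{L^\infty(K)}\lesssim\|D^2\varphi\|_{L^1(K)}\le\mu(K)^{1/2}\|\nu^{-1/2}D^2\varphi\|_{L^2(K)}.$$

Reliability now follows from (2.1). For efficiency, (2.3) and the $A_2$ condition give

$$\mu(K)\eta_K^2\lesssim h_K^{-4}\mu(K)\int_{\tilde K}\nu^{-1}\int_{\tilde K}e^2\nu\lesssim\int_{\tilde K}e^2\nu .$$

The implication 3 ⇒ 1 is immediate. ∎

For the usual tracking functionals, we can treat every polygon and every degree.

**Theorem 3.2.** Let $k\ge1$ and $\mu=\mathrm dx|_{\Omega_0}+\mathrm ds|_{\Gamma_0}\ne0$, where $\Omega_0\subset\Omega$ is open and polygonal and $\Gamma_0\subset\Gamma$ is relatively open. Either set may be empty. A reliable and efficient residual estimator exists if and only if $\bar\Omega_0=\bar\Omega$, $\Gamma_0=\emptyset$ and $\Omega$ is convex.

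*Proof.* Sufficiency is known. It follows as above with $\nu=1$, using $H^2$-regularity.

Conversely, Lemma 2.3 forces $\bar\Omega_0=\bar\Omega$. Then $\mu(K^\circ)=|K|$, and (2.6) implies

$$\zeta_K(\mathcal S^\star g)\lesssim h_K\|g\|_{L^2(\mu)}.\tag{3.1}$$

Suppose that $\Gamma_0\neq\emptyset$, and choose $x_0\in\Gamma_0$ which is not a corner. Let $x^*=x_0+t\,n(x_0)$ and $\varphi=\chi\,\Theta(\cdot-x^*)$. Here $\chi$ is a fixed cut-off function which equals one near $x_0$ and whose support meets $\Gamma$ only in $\Gamma_0$. Then $\varphi=\mathcal S^\star g$ for $g=(\varphi-\Delta\varphi,\partial_n\varphi)$, and $\|g\|_{L^2(\mu)}\lesssim t^{-1/2}$. For a cell at $x_0$ with $h_K\approx t$, (2.5) and (3.1) give $1\lesssim t^{1/2}$. This fails as $t\to0$.

Finally, suppose that there is a corner of angle $\pi/\lambda$ with $\lambda<1$. Take $\varphi=\chi(\rho)\rho^\lambda\cos(\lambda\vartheta)$ in polar coordinates, with a cut-off function $\chi$, and $g=\varphi-\Delta\varphi\in L^2(\Omega)$. By homogeneity, $\zeta_K(\varphi)\approx h_K^\lambda$ on the small cells of $\mathcal U_j$ at this corner. This also contradicts (3.1). ∎

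## 4 Distributed control with boundary observation

From now on, $\Omega$ is convex and $\mu=\mathrm ds|_\Gamma$. We set $r(x)=\operatorname{dist}(x,\Gamma)$ and $r_K=r(x_K)\gtrsim h_K$. Up to constants, the boundary estimator of Schneider and Wachsmuth [2015, Section 4.1] is

$$\Phi_{\rm SW}(\eta)^2=\sum_Kr_K^{1-2k}h_K^{2k}\eta_K^2 .$$

The dual solution $\varphi=\mathcal S^\star g$ solves $\Delta\varphi=\varphi$ with $\partial_n\varphi=g$. It satisfies

$$\|\varphi\|_{H^{3/2}(\Omega)}+\|r^{1/2}D^2\varphi\|_{L^2(\Omega)}\lesssim\|g\|_{L^2(\Gamma)},\tag{4.1}$$

see Jerison and Kenig [1981] and Khoromskij and Melenk [2003, Theorem A.1], as used in Schneider and Wachsmuth [2015, (4.7), (4.8)]. Interior estimates, applied to $D^2\varphi$, give

$$|D^n\varphi(x)|^2\lesssim r(x)^{1-2n}\int_{B(x,r(x)/2)}r\,|D^2\varphi|^2\,\mathrm dx'\qquad(n\ge2).\tag{4.2}$$

### 4.1 The smallest reliable estimator

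Fix a Whitney decomposition of $\Omega$ into half-open squares $Q$ of side $\ell_Q\approx\operatorname{dist}(Q,\Gamma)$. Let $\mathcal T(Q)=\{K\in\mathcal T:x_K\in Q\}$. We define

$$
\Phi_*(\eta)^2=\sum_Q\ell_Q^{-2k-1}s_Q^2,\qquad s_Q=\sum_{K\in\mathcal T(Q)}h_K^{k+1}\eta_K .\tag{4.3}
$$

Since $\sum_{K\in\mathcal T(Q)}h_K^2\lesssim\ell_Q^2$, we have $\Phi_*\lesssim\Phi_{\rm SW}$. If only one indicator $\eta_K$ is nonzero, the quotient $\Phi_*/\Phi_{\rm SW}$ is of order $h_K/r_K$.

We also introduce the mesh-independent norms

$$
\|\varphi\|_X^2=\|\varphi\|_{H^{3/2}(\Omega)}^2+\sum_Q\ell_Q^{2k+1}\|D^{k+1}\varphi\|_{L^\infty(Q)}^2,\qquad \|v\|_*=\sup_{\|\varphi\|_X\le1}a(v,\varphi).
$$

**Theorem 4.1.** Let $\Omega$ be a convex polygon and $k\geq1$.

1. For all $f\in L^2(\Omega)$, we have $\|e\|_{L^2(\Gamma)}\lesssim\|e\|_*\lesssim\Phi_*(\eta)$.
2. If $f$ is piecewise polynomial of a fixed degree, then $\Phi_*(\eta)\lesssim\|e\|_*$.
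3. Every residual estimator $\Phi$ which is reliable for $L^2(\Gamma)$ satisfies $\Phi_*(t)\lesssim\Phi(t)$ for all $t$.

The constants do not depend on $\mathcal T$, $f$ or $t$.

*Proof.* 1. By (4.1) and (4.2), $\|\mathcal S^\star g\|_X\lesssim\|g\|_{L^2(\Gamma)}$. This gives the first inequality. For the second, we use (2.1) with $v_h=\mathcal I\varphi$.

Let $K\in\mathcal T(Q)$ with $\operatorname{dist}(K,\Gamma)<h_K$. Then $h_K\approx\ell_Q$ and

$$\|\varphi-\mathcal I\varphi\|_{L^\infty(K)}\lesssim h_K^{1/2}|\varphi|_{H^{3/2}(K)}.$$

The sum of $h_K\eta_K^2$ over these cells is $\lesssim\Phi_*^2$.

Any other $K\in\mathcal T(Q)$ meets only squares of size $\approx\ell_Q$ at distance $\lesssim\ell_Q$ from $Q$. There we use

$$\|\varphi-\mathcal I\varphi\|_{L^\infty(K)}\lesssim h_K^{k+1}\|D^{k+1}\varphi\|_{L^\infty(K)}.$$

By the Cauchy–Schwarz inequality, both groups of cells contribute $\lesssim\Phi_*\|\varphi\|_X$.

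2\. Let $\psi=\sum_Kc_K\psi_K$, with $\psi_K$ from (2.2) and $c_K=\ell_Q^{-2k-1}s_Qh_K^{k+1}$ for $K\in\mathcal T(Q)$. Then $a(e,\psi)\ge\Phi_*^2$, so it suffices to show $\|\psi\|_X\lesssim\Phi_*$.

The supports have bounded overlap. Interpolating the map $(c_K)\mapsto\psi$ between $H^1$ and $H^2$ gives

$$\|\psi\|_{H^{3/2}}^2\lesssim\sum_Kh_K^{-1}c_K^2\lesssim\Phi_*^2 .$$

For a Whitney square $Q'$, we have

$$\|D^{k+1}\psi\|_{L^\infty(Q')}^2\lesssim\sum_{Q:\ \operatorname{dist}(Q,Q')\lesssim\ell_Q}\ell_Q^{-4k-2}s_Q^2 .$$

For fixed $Q$, the squares $Q'$ occurring here lie in a disc of radius $\lesssim\ell_Q$. Hence $\sum_{Q'}\ell_{Q'}^{2k+1}\lesssim\ell_Q^{2k+1}$, and the claim follows.

3\. Choose $x_Q^*$ at distance $\ell_Q$ from $\Omega$ and at distance $\lesssim\ell_Q$ from $Q$. The function $\Theta(\cdot-x_Q^*)$ is a dual solution, and its Neumann datum has norm $\lesssim\ell_Q^{-1/2}$. Let $g_Q$ be this datum, normalized. By (2.5),

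$$\zeta_K(\mathcal S^\star g_Q)\gtrsim\ell_Q^{-k-1/2}h_K^{k+1}\qquad\text{for }K\in\mathcal T(Q).$$

Now apply Lemma 2.2. ∎

Suppose that some norm dominates $L^2(\Gamma)$ and admits a reliable and efficient residual estimator. By parts 1 and 3, it dominates $\|e\|_*$ for piecewise polynomial data. In this sense, $\|\cdot\|_*$ is the weakest such norm.

### 4.2 The discrete control problem

Let $\Pi$ be the pointwise projection onto $[u_a,u_b]$. The optimality system of (1.1) is

$$\bar y=A^{-1}\bar u,\qquad \bar p=\mathcal S^\star(y_d-\bar y),\qquad \bar u=\Pi(\bar p/\alpha).$$

Thus $\bar y\in H^2(\Omega)$, $\bar p\in H^{3/2}(\Omega)$ and $\bar u\in H^1(\Omega)$. Following Schneider and Wachsmuth, we seek $y_h,u_h,p_h\in\mathcal P^k$ with

$$
y_h=GA^{-1}u_h,\qquad p_h=G\mathcal S^\star(y_d-y_h),\qquad u_h=\mathcal I\,\Pi(p_h/\alpha).\tag{4.4}
$$

A solution exists by Brouwer's theorem. We do not need uniqueness.

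From now on, $\eta$ denotes the state indicators, that is, $f=u_h$. Constants may depend on the data of (1.1). The data oscillation is given by the following sum over the boundary edges:

$$\operatorname{osc}^2=\sum_{E\subset\Gamma}|E|^3\min_{q\in P^k}\|y_d-q\|_{L^2(E)}^2 .$$

We need two auxiliary estimates. The first uses the argument of Hinze [2005].

**Lemma 4.2.** Every solution of (4.4) satisfies

$$\operatorname{err}\lesssim\|\bar y-G\bar y\|_{L^2(\Gamma)}+\|\bar p-G\bar p\|_{L^2(\Omega)}+\|u_h-\Pi(p_h/\alpha)\|_{L^2(\Omega)}$$

and $\|y_h-G\bar y\|_{H^1}+\|p_h-G\bar p\|_{H^1}\lesssim\operatorname{err}$.

*Proof.* Let $\tilde u=\Pi(p_h/\alpha)$ and $\mathcal S_hu=(GA^{-1}u)|_\Gamma$. The operators $\mathcal S_h$ are uniformly bounded, and

$$
\begin{aligned}
p_h-\bar p&=G\bar p-\bar p+\mathcal S_h^\star(\bar y-y_h),\\
(\bar y-y_h)|_\Gamma&=(\bar y-G\bar y)|_\Gamma+\mathcal S_h(\tilde u-u_h)+\mathcal S_h(\bar u-\tilde u).
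\end{aligned}
$$

Insert this into $\alpha\|\tilde u-\bar u\|^2\le(p_h-\bar p,\tilde u-\bar u)$ and drop the term $-\|\mathcal S_h(\tilde u-\bar u)\|^2$. This bounds $\|\tilde u-\bar u\|$, and the two identities bound the other errors. The last assertion is the stability of the discrete equations. ∎

The second is an elementary local energy estimate. We write $a_\omega(v,v')=\int\omega(\nabla v\cdot\nabla v'+vv')\,\mathrm dx$.

**Lemma 4.3.** Let $\omega\ge0$ be Lipschitz, and let $D$ be the union of the cells meeting its support. Suppose that $v=\xi+v_h\in H^1(D)$, where $v_h$ is a finite element function on $D$, and that $a(v,\mathcal I(\omega v_h))=0$. Then

$$a_\omega(v,v)\lesssim a_\omega(\xi,\xi)+\|\nabla\omega\|_{L^\infty}\|v\|_{H^1(D)}\|v_h\|_{L^2(D)}.$$

*Proof.* We have

$$a_\omega(v,v_h)=a\big(v,(1-\mathcal I)(\omega v_h)\big)-\int v_h\nabla v\cdot\nabla\omega\,\mathrm dx.$$

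On a cell $K$, we may replace $\omega$ by $\omega-\omega(x_K)$ in the interpolation error. Inverse estimates then bound its $H^1(K)$-norm by $C\|\nabla\omega\|_{L^\infty}\|v_h\|_{L^2(K)}$. Now use $a_\omega(v,v)=a_\omega(v,\xi)+a_\omega(v,v_h)$ and Young's inequality. ∎

### 4.3 Failure of efficiency for fixed data

**Assumption 4.4.** There is a point $x_0\in\Gamma$, not a corner, such that $y_d$ is smooth near $x_0$, $\bar p(x_0)/\alpha\notin\{u_a,u_b\}$ and $D^{k+1}\bar y(x_0)\ne0$.

Under the first two conditions, the optimality system is linear with smooth data near $x_0$. Hence $\bar y$ and $\bar p$ are smooth there, up to the boundary. The third condition can then be met by moving $x_0$, unless the trace of $\bar y$ is locally a polynomial of degree at most $k$.

For a concrete example, take the unit square, $\bar p=\exp(x_1)$, inactive bounds, $\bar y=A^{-1}\bar p/\alpha$ and $y_d=\bar y+\partial_n\bar p$.

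**Theorem 4.5.** Let $\Omega$ be a convex polygon, let $k\ge1$, and let Assumption 4.4 hold. There are $\sigma=\sigma(k)>0$ and a sequence of meshes in $\mathbb T$, with $N$ cells and maximal diameter tending to zero, such that

$$\Phi(\eta)\gtrsim N^\sigma(\operatorname{err}+\operatorname{osc}).$$

This holds for every solution of (4.4) and every residual estimator $\Phi$ which is reliable for $L^2(\Gamma)$. In particular, it holds for $\Phi_{\rm SW}$.

The meshes are very fine, except in a thin periodic layer parallel to $\Gamma$. The residuals in this layer are large, but their effects on the boundary almost cancel.

*Proof.* By Theorem 4.1, it suffices to consider $\Phi_*$.

*Step 1: the meshes.* We may assume that $x_0$ is not a vertex of $\mathcal U_0$. Choose coordinates in which $x_0=0$ and $\Omega$ is locally $\{x_2>0\}$. Choose $L>0$ so small that $U=[-2L,2L]\times[0,2L]$ lies in one initial cell, away from its other two edges. We also require that, on $U$, we have $r=x_2$, the functions $\bar y,\bar p$ are smooth, and $\bar p/\alpha$ avoids $u_a$ and $u_b$.

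Within this initial cell, $\mathcal U_j$ and its bisection pattern are invariant under translation by $2^{1-j}$ times any edge vector. Let $h\approx2^{-j}$ be the resulting horizontal period, and let $\kappa h>0$ be the vertical component of a second period. Set

$$\tau=\frac1{5k+5},\qquad d\approx h^{1-\tau},\qquad \varepsilon=h^{k+1/2},\qquad \Xi=h^{2k+1}d^{-k},$$

where $d$ is an integer multiple of $\kappa h$. Note that $h\varepsilon\lesssim h^\tau\Xi\lesssim h^{k+1}$. Throughout, $j$ is large.

Let $\Sigma=[-L,L]\times[d,d+\kappa h]$ and $J=(2k+4)j$. Subdivide all cells of $\mathcal U_j$ at distance more than $C_0h$ from $\Sigma$ into cells of $\mathcal U_J$, and let $\mathcal T$ be the conforming closure. We call the cells of $\mathcal T\cap\mathcal U_J$ *fine* and the others *coarse*. Fine cells have diameter $\approx h_f:=h^{2k+4}$, so $N\lesssim h^{-4k-8}$.

The closure acts only over distances $O(h)$. For a sufficiently large fixed $C_0$, it follows that:

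* the cells of $\mathcal U_j$ meeting $\Sigma$ are not refined;
* all coarse cells lie within distance $O(h)$ of $\Sigma$;
* $\mathcal T$ is $h$-periodic in $x_1$ on $U\cap\{|x_1|\le L-Ch\}$.

The coarse cells cover an area $O(h)$. Interpolation, Céa's lemma and the Aubin–Nitsche argument therefore give

$$
\|(1-R)v\|_{H^1}\lesssim\varepsilon,\qquad\|(1-R)v\|_{L^2}\lesssim h\varepsilon\qquad\text{for }R\in\{\mathcal I,G\},\ v\in\{\bar y,\bar p\}.\tag{4.5}
$$

*Step 2: the error is almost periodic.* Let $\bar e=\bar y-G\bar y$. Apply Lemma 4.3 to $\bar e$ with $\xi=\bar y-\mathcal I\bar y$. Let $\omega$ increase linearly from zero for $|x_1|\le L-5\sqrt h$ to one for $|x_1|\ge L-4\sqrt h$. The coarse cells in its support cover an area $O(h^{3/2})$. With (4.5), both terms on the right-hand side are $O(h^{1/2}\varepsilon^2)$. Thus

$$\|\bar e\|_{H^1(\{|x_1|\ge L-4\sqrt h\})}\lesssim h^{1/4}\varepsilon.\tag{4.6}$$

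Next, write $\delta_hv(x)=v(x_1+h,x_2)-v(x)$ and $U'=\{|x_1|\le L-2\sqrt h,\ 0\le x_2\le L\}$. Take $\omega=\max\{0,1-\operatorname{dist}(\cdot,U')/\sqrt h\}$. The mesh is periodic near its support. Hence $\delta_h\bar e$ satisfies the orthogonality in Lemma 4.3, with $\xi=(1-\mathcal I)\delta_h\bar y$. Since $\|\xi\|_{H^1(D)}\lesssim h\varepsilon$, we obtain

$$\|\delta_h\bar e\|_{H^1(U')}\lesssim h^{1/4}\varepsilon.\tag{4.7}$$

*Step 3: cancellation on the boundary.* We claim that

$$\|\bar e\|_{L^2(\Gamma)}\lesssim h^\tau\Xi.\tag{4.8}$$

Let $\|g\|_{L^2(\Gamma)}=1$ and $\varphi=\mathcal S^\star g$, so that $(\bar e,g)_\Gamma=a(\bar e,\varphi-\mathcal I\varphi)$. By (4.1), the fine cells contribute $O(\varepsilon h_f^{1/2})=O(h^\tau\Xi)$.

Let $D_i$ be the union of the coarse cells whose centroid has first coordinate in $[ih,(i+1)h)$. Set $z_i=(ih,d)$ and choose discs $B_i=B(z_i,Ch)$ containing $D_i$ and $z_{i+1}$. We sum over $|ih|\le L+Ch$ and define

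$$M_n^2=h\sum_i\|D^n\varphi\|_{L^\infty(B_i)}^2 .$$

The discs $B(z_i,3d/4)$ have overlap $O(d/h)$. Hence (4.1) and (4.2) give the first estimate in

$$M_n\lesssim d^{1-n}\quad(n\ge2),\qquad M_0+M_1\lesssim|\log h|^{1/2}.\tag{4.9}$$

For the second, interior estimates bound $M_n^2$ by a multiple of the mean of $\|D^n\varphi(\cdot,t)\|^2_{L^2(-2L,2L)}$ over $d/2<t<3d/2$. For $n=0$, this is bounded by the trace theorem. For $n=1$, (4.1) and the Cauchy–Schwarz inequality give

$$\|\nabla\varphi(\cdot,t)\|\lesssim1+\int_t^{2L}\|D^2\varphi(\cdot,s)\|\,\mathrm ds\lesssim|\log t|^{1/2}.$$

Let $\mathcal J=\{i:|ih|\le L-3\sqrt h\}$. We have

$$\|\varphi-\mathcal I\varphi\|_{H^1(D_i)}\lesssim h^{k+1}\|D^{k+1}\varphi\|_{L^\infty(B_i)}.$$

By (4.6), the indices outside $\mathcal J$ contribute $\lesssim h^{1/4}\varepsilon\,h^{k+1/2}M_{k+1}\lesssim h^{1/4}\Xi$.

For $i\in\mathcal J$, expand $\varphi$ around $z_i$ up to order $k+1$. The remainders contribute

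$$\lesssim\varepsilon\,h^{k+3/2}M_{k+2}\lesssim(h/d)\,\Xi.$$

The terms of degree at most $k$ are reproduced by $\mathcal I$. It remains to bound $\sum_im_i\,\partial^\gamma\varphi(z_i)$ for each $|\gamma|=k+1$, where

$$m_i=a_{D_i}\big(\bar e,(1-\mathcal I)(\cdot-z_i)^\gamma\big)\quad(i\in\mathcal J),\qquad m_i=0\quad(i\notin\mathcal J),$$

and $a_{D_i}$ is the form $a$ restricted to $D_i$.

The triangulated sets $D_i$, $i\in\mathcal J$, are translates of each other. We use (4.7) for consecutive indices in $\mathcal J$ and (4.6) for its two end points. This yields

$$\|(m_i)\|_{\ell^2}\lesssim h^{k+1}\varepsilon,\qquad\|(m_{i+1}-m_i)\|_{\ell^2}\lesssim h^{k+5/4}\varepsilon .$$

Now we use the differential equation. We can write $\partial^\gamma\varphi=\partial_1\phi+\phi'$, where $\pm\phi$ is a derivative of $\varphi$ of order $k$, and $\phi'$ is zero or a derivative of order $k-1$. This is clear if $\gamma_1\geq1$. Otherwise it follows from $\partial_2^2\varphi=\varphi-\partial_1^2\varphi$.

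Replace $\partial_1\phi(z_i)$ by $(\phi(z_{i+1})-\phi(z_i))/h$ and sum by parts. With (4.9), we get

$$
\begin{aligned}
\Big|\sum_im_i\,\partial^\gamma\varphi(z_i)\Big|&\lesssim h^{k+1/2}\varepsilon\,\big(h^{-3/4}M_k+M_{k-1}+hM_{k+2}\big)\\
&\lesssim\Xi\,\big(h^{1/4-\tau}|\log h|^{1/2}+h^\tau\big).
\end{aligned}
$$

Since $\tau<1/8$, this proves (4.8).

*Step 4: the total error.* The nodal values of $u_h$ are bounded, hence so is $\|p_h\|_{H^1}$. Since $\Pi$ is Lipschitz, an inverse estimate gives

$$\|u_h-\Pi(p_h/\alpha)\|_{L^2(K)}\lesssim h_K\|\nabla p_h\|_{L^2(K)}.\tag{4.10}$$

Lemma 4.2 and (4.5) first yield $\operatorname{err}\lesssim h$ and $\|p_h-\mathcal I\bar p\|_{H^1}\lesssim h$. By an inverse estimate and the embedding $H^1\subset L^q$,

$$\|p_h-\mathcal I\bar p\|_{L^\infty}\lesssim h_f^{-2/q}h\to0$$

for a large fixed $q$. Thus $p_h\to\bar p$ uniformly.

On $U$, the function $\Pi(p_h/\alpha)$ is therefore either constant or equal to $p_h/\alpha$. So the left-hand side of (4.10) vanishes on all coarse cells, and its norm over $\Omega$ is $O(h_f)$. All boundary cells are fine, so $\operatorname{osc}\lesssim h_f^{3/2}$. A second application of Lemma 4.2, with (4.5) and (4.8), gives

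$$\operatorname{err}+\operatorname{osc}+\|\bar y-y_h\|_{L^2(\Omega)}\lesssim h^\tau\Xi\lesssim h^{k+1}.\tag{4.11}$$

*Step 5: the residual is large.* After translation and scaling by $1/h$, the mesh in $\Sigma$ is part of a fixed $1$-periodic triangulation of $\mathbb R\times(0,\kappa)$. Let $F$ be a union of cells forming one period. Let $P\ne0$ be the homogeneous Taylor term of degree $k+1$ of $\bar y$ at zero.

We claim that there is a smooth $1$-periodic function $\Psi$, vanishing near the boundary of the strip, with

$$\int_{\hat K}q\,\Delta\Psi=0\quad\text{for all cells }\hat K\text{ and }q\in P^k,\qquad\int_FP\,\Delta\Psi=1.\tag{4.12}$$

Otherwise, the last functional would be a linear combination of the finitely many others. Then some periodic function, equal to $P$ modulo $P^k$ on each cell of $F$, would be weakly harmonic in the strip. By analyticity, it would be a single polynomial of degree exactly $k+1\ge2$. But a periodic harmonic polynomial is affine. This proves the claim.

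Let $\Psi_h$ be the scaled copy of $\Psi$ in $\Sigma$, with periods $F_i$. By (4.12) and Taylor expansion,

$$\int_{F_i}(\bar y-y_h)\Delta\Psi_h=\int_{F_i}\bar y\,\Delta\Psi_h\ge\tfrac12h^{k+1}$$

for all $F_i$ in a fixed small neighbourhood of zero. Choose a fixed smooth $\chi\ge0$ with sufficiently small support around zero and $\int\chi=1$. Set $\psi=\chi(x_1)\Psi_h$.

On $F_i$, we have $\psi-\Delta\psi=-\chi_i\Delta\Psi_h+O(h^{-1})$, where $\chi_i$ is a value of $\chi$ on $F_i$ and $\sum_i\chi_i\approx h^{-1}$. The support of $\psi$ has area $O(h)$. By (4.11),

$$|a(\bar y-y_h,\psi)|\ge c\,h^k-Ch^{-1/2}\|\bar y-y_h\|_{L^2}\gtrsim h^k .$$

Replacing $\bar y$ by $A^{-1}u_h$ changes the left-hand side by at most $|(\bar u-u_h,\psi)|\lesssim h^{k+1}$. Hence (2.1) with $v_h=0$ gives

$$\sum_{K\subset\Sigma}\eta_K\gtrsim h^k .$$

These cells have diameter $\approx h$. Their centroids lie in $O(1/d)$ Whitney squares of size $\approx d$. By the Cauchy–Schwarz inequality,

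$$\Phi_*(\eta)^2\gtrsim d^{-2k-1}\,d\,\big(h^{k+1}h^k\big)^2=\Xi^2 .$$

Together with (4.11), this proves the theorem with $\sigma=\tau/(4k+8)$. ∎

### 4.4 Efficiency on graded meshes

The layers used above are excluded by the condition

$$h_K\le\Lambda\,N^{-1/2}\,r_K^{1/2-\delta}\quad\text{for all }K\in\mathcal T,\qquad N=\#\mathcal T.\tag{4.13}$$

It imposes no lower bound on the cell sizes. In particular, it permits local refinement at the boundary of the active set.

**Theorem 4.6.** Let $\Omega$ be a convex polygon and $k\in\{1,2\}$. There is $\delta_0=\delta_0(\Omega)>0$ such that the following holds for $0<\delta<\delta_0$.

1. Every $\mathcal T\in\mathbb T$ has a refinement with at most $C\,\#\mathcal T$ cells which satisfies (4.13). Here $C$ and $\Lambda$ depend only on $\mathcal U_0$ and $\delta$.
2. Let $\bar p\ne0$ and fix $\Lambda$. On all meshes satisfying (4.13), every solution of (4.4) obeys
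$$\Phi_*(\eta)\lesssim\Phi_{\rm SW}(\eta)\lesssim\operatorname{err}.$$
The last constant depends on the data, $\delta$ and $\Lambda$.

*Proof.* Since $\Omega$ is a convex polygon and $\bar u$ is bounded, we have $\bar y\in W^{2,q}(\Omega)$ for some $q=q(\Omega)>2$, see Grisvard [1985, Section 4.4]. We set

$$\delta_0=\min\{1/10,\ (1-2/q)/6\},\qquad \beta=1/2-\delta,\qquad H=(\#\mathcal T)^{-1/2}.$$

1\. Starting from $\mathcal U_0$, bisect cells with $h_K>Hr_K^\beta$ until none is left. The number of such cells of diameter $\approx s$ is

$$\lesssim s^{-2}\min\{1,(s/H)^{1/\beta}\}.$$

Since $1/\beta>2$, the sum over dyadic $s$ is $O(H^{-2})$. By the closure estimate of Binev et al. [2004], the resulting mesh has $O(H^{-2})$ cells. So does its overlay with $\mathcal T$.

Let $K'$ be a cell of the overlay contained in a cell $K$ of the graded mesh. Then $h_K\le H(r_{K'}+h_K)^\beta$. The function $s\mapsto s/(r_{K'}+s)^\beta$ is increasing, so

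$$h_{K'}\le H(r_{K'}+h_{K'})^\beta\lesssim Hr_{K'}^\beta .$$

2\. Let $\omega=(r+H^{1/2})^{-8\delta}$. Then $\|\nabla\omega\|_{L^\infty}\lesssim H^{-1}$, $H^2\omega\lesssim1$, and $1\lesssim\omega\lesssim r_K^{-8\delta}$ on $K$. Distinguishing the cases $r_K\ge H^{1/2}$ and $r_K<H^{1/2}$, we find

$$r_K^{1-2k}h_K^{2k}\lesssim h_K^2/r_K\lesssim\min\{r_K,H^2r_K^{-2\delta}\}\lesssim H^2\min_{\tilde K}\omega .$$

Let $\bar e=\bar y-G\bar y$. The state error $A^{-1}u_h-y_h$ differs from $\bar e$ by $O(\operatorname{err})$ in $H^1(\Omega)$. Thus (2.3) gives

$$\Phi_{\rm SW}(\eta)^2\lesssim H^2a_\omega(\bar e,\bar e)+\operatorname{err}^2.\tag{4.14}$$

We next show that $\xi=\bar y-\mathcal I\bar y$ satisfies $a_\omega(\xi,\xi)\lesssim H^{2k}$. For $k=1$, this follows from $r_K^{-8\delta}h_K^2\lesssim H^2r_K^{1-10\delta}$.

For $k=2$, let $\rho$ be the distance to the corners. Hölder's inequality gives $\rho^{-6\delta}D^2\bar y\in L^2(\Omega)$. On discs $B$ whose radius is a small multiple of $\rho$, after even reflection if necessary,

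$$\|D^3\bar y\|_{L^2(B)}\lesssim\|\rho^{-1}D^2\bar y\|_{L^2(2B)}+\|\nabla(\bar u-\bar y)\|_{L^2(2B)}.$$

Hence $\rho^{1-6\delta}D^3\bar y\in L^2(\Omega)$. On cells not touching a corner, we use $r_K^{-8\delta}h_K^4\lesssim H^4\rho^{2-12\delta}$. On the other cells, $h_K\approx r_K$ and $h_K^{1/2+\delta}\lesssim H$, so that

$$r_K^{-8\delta}h_K^2\|D^2\bar y\|_{L^2(K)}^2\lesssim H^4\|\rho^{-6\delta}D^2\bar y\|_{L^2(K)}^2 .$$

This proves the bound for $a_\omega(\xi,\xi)$.

The same interpolation estimates, Céa's lemma and duality give

$$\|\bar e\|_{H^1}\lesssim H^k,\qquad\|\xi\|_{L^2}+\|\bar e\|_{L^2}\lesssim H^{k+1}.$$

Lemma 4.3 now yields $a_\omega(\bar e,\bar e)\lesssim H^{2k}$. By (4.14), $\Phi_{\rm SW}(\eta)\lesssim H^{k+1}+\operatorname{err}$.

It remains to absorb $H^{k+1}$. The nonzero solution $\bar p$ of $\Delta\bar p=\bar p$ is analytic and is not a polynomial. Hence some directional derivative of order $k+1$ is bounded away from zero on a disc $B$. For large $N$, the cells contained in $B$ cover half of its area. By (2.4) and Hölder's inequality,

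$$\|\bar p-p_h\|_{L^2}^2\gtrsim\sum_{K\subset B}h_K^{2k+4}\gtrsim N^{-k-1}=H^{2k+2}.$$

On the finitely many remaining meshes, $\bar p$ has positive distance from $\mathcal P^k$. ∎

The contributions of the adjoint equation and of the variational inequality are bounded by a multiple of $\operatorname{err}+\operatorname{osc}$. This follows from the usual bubble argument and Schneider and Wachsmuth [2015, Theorem 2.6]. Under the hypotheses of part 2, their full estimator is therefore efficient up to data oscillation.

## 5 Conclusion and outlook

For linear elements on a rectangle, a reliable and efficient residual estimator for a tracking norm exists exactly for $A_2$ weights. For boundary observation on a convex polygon, (4.3) is the smallest reliable residual estimator. Under Assumption 4.4, even this estimator is not efficient for the total error of the fixed problem (1.1). For linear and quadratic elements and $\bar p\neq0$, a data-independent grading removes the obstruction.

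The negative results concern estimators which see the residual only through the numbers $\eta_K$. They do not exclude estimators which use signed moments or auxiliary solves.

Two questions remain open. We do not know whether the adaptive loop, without the grading step, avoids meshes like those in Theorem 4.5. We also do not know the exact counterpart of the $A_2$ condition for $k\ge2$.
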